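# Sharp Relaxation Rates and Energy Condensation in Speed-Gradient Entropy Dynamics with a Semibounded Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed-gradient equation of Fradkov and Shalymov for a probability density function (pdf) with conserved mass and energy is studied on a compact carrier. The energy density $h$ is square integrable and bounded on one side. Suppose that the total energy is that of the uniform pdf and that the initial pdf has a bounded logarithm. The entropy deficit is then $o(t^{-2})$, and no better rate holds for all such $h$. For $h\in L_q$, $q>2$, a necessary and sufficient condition for exponential relaxation of all these solutions is found. For power tails of index $\gamma>2$, each solution relaxes either exponentially or by an explicit algebraic law. For the Coulomb potential in the unit ball of $\mathbb R^3$ this law is $1/(16\,t^2\log t\,(\log\log t)^3)$ in normalized time, and it occurs for affine initial pdfs arbitrarily close to equilibrium. For the same power tails, excess energy on the singular side condenses with a universal profile, and the exact entropy asymptotics is derived.

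## I. Introduction

The maximum entropy principle (MaxEnt) [2] selects the final state of a system. The maximum entropy production principle [3] concerns the motion towards that state. Once this motion is given by an equation, one can ask how long the relaxation takes.

Fradkov [4] derived such an equation for finite systems from the speed-gradient (SG) principle. Fradkov and Shalymov [1] extended it to pdfs on a compact carrier $\Omega$:
$$\dot p=-\Gamma(I-\Psi)\log p .\tag{1}$$
Here $\Gamma>0$, and $\Psi$ is the orthogonal projection of $L_2(\Omega)$ onto the span of $1$ and the energy density $h$. They state that the pdf converges to the MaxEnt pdf and that its entropy converges. They give no rate and do not assume that $h$ is bounded. The approach is developed further in [5]–[7], including the Tsallis and Rényi entropies. We are not aware of published lower bounds for (1).

Equation (1) is the gradient flow of a convex functional [8]. For such flows with a minimizer, the excess of the functional is integrable in time, and hence $o(1/t)$. Siegel and Wojtowytsch [9] show that this is optimal in Hilbert space, and that without a minimizer the decay can be arbitrarily slow.

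Equations like (1) with the mass constraint alone were studied by Hilhorst, Matano, Nguyen and Weber [10]. For bistable nonlinearities they prove that bounded data stay bounded, and converge uniformly and exponentially when the mean lies outside the bistable range. Park and Pego [11] construct non-convergent solutions for non-monotone nonlinearities. Exponential relaxation for a Fokker–Planck equation with a moment constraint is proved in [12].

We show that the energy constraint produces a different behavior: a bounded pdf can build a singular core, which then dissolves slowly. Throughout, $h\in L_2$ is bounded on one side. The first three results concern the *critical* energy, which is that of the uniform pdf, and initial pdfs with a bounded logarithm.

1. The entropy deficit $G$ satisfies $\int_0^\infty tG\,dt<\infty$. So $G=o(t^{-2})$, a full power better than the general bound in [9]. This rate is optimal over the class of $h$ (Theorems 1 and 3).
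2. Let $h\in L_q$ for some $q>2$. All solutions relax exponentially if and only if $\operatorname{mes}\{|h|>s\}\le Ce^{-cs/\log s}$ for large $s$ (Theorem 3).
3. For power tails of index $\gamma>2$, the non-exponential rate is found exactly (Theorem 4). It is slowest at $\gamma=3$, the Coulomb case. For $\gamma\le3$ even its constant is independent of the data. For small perturbations of equilibrium, the sign of one integral, if nonzero, decides which behavior occurs (Theorem 2).

The fourth result (Theorem 5) treats the same power tails when the energy lies beyond the critical value, so that no MaxEnt pdf exists. Non-attainment of maximum entropy is classical [14], and a conserved quantity is similarly lost in the limit for the Becker–Döring equations [15]. What is new here is the profile of the condensate and the exact entropy asymptotics.

A slow–fast alternative for semilinear parabolic equations is due to Ghisi, Gobbino and Haraux [13]. There, slow solutions require the linear part to have a kernel. Here the formal linearization is $\dot u=-u$, and the slow variable is the Skorokhod reflection [18] of an integrated Lagrange multiplier. We also use an invariant cone argument of the kind in [16], and a duality gap estimate in the spirit of Brezis and Ekeland [17].

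Section II normalizes the equation. Section III states the assumptions on the energy. Section IV contains the theorems, their proofs and the Coulomb example. Well-posedness is checked in the Appendix.

## II. Speed-Gradient Dynamics

Let $\Omega\subset\mathbb R^d$ be compact and of positive measure. Replace $dr$ by $dr/\operatorname{mes}(\Omega)$, $p$ by $\operatorname{mes}(\Omega)p$, and $t$ by $\Gamma\operatorname{mes}(\Omega)t$. This reduces (1) to the case $\operatorname{mes}(\Omega)=\Gamma=1$.

Integrals without limits are over $\Omega$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\Omega)$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between positive constants.

Let $h\in L_2$ be nonconstant and bounded on one side, with mean $\bar h$ and standard deviation $\sigma$. Choose the sign in $w=\pm(h-\bar h)/\sigma$ so that
$$\int w=0,\qquad \int w^2=1,\qquad w\ge-M \tag{2}$$
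for some $M>0$. With $\ell=\log p$, equation (1) becomes
$$\dot p=-\ell+a(t)+b(t)w,\qquad a=\int\ell,\quad b=\int w\ell. \tag{3}$$
The constraint $\int hp=E$ becomes $\int wp=\Delta$, where $\Delta=\pm(E-\bar h)/\sigma$. Put
$$\phi(x)=x\log x-x+1,\qquad F(q)=\int\phi(q),\qquad G(t)=F(p(t)).$$
In the original variables $G=\log\operatorname{mes}(\Omega)-S$, where $S$ is the differential entropy.

A pdf $p_0$ is *admissible* if $p_0$ and $\log p_0$ belong to $L_2$. It is *regular* if $\log p_0\in L_\infty$. A *solution* is a locally Lipschitz curve in $L_2$ such that $\ell\in L_2$ and (3) holds for almost every $t$.

**Lemma 1.** *Every admissible $p_0$ generates a unique global solution, which conserves mass and energy. Equation (3) holds at every $t$ with the right derivative. The speed $\nu(t)=\|\dot p(t)\|$ is nonincreasing, and $\dot G=-\nu^2$. For each pdf $q\in L_2$ with $\int wq=\Delta$,*
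$$G(t)\le F(q)+\frac{\|p(s)-q\|^2}{2(t-s)},\qquad 0\le s<t. \tag{4}$$
*Moreover, $|a|+|b|\le C\big(G+(1+\|p\|)(1+\nu)\big)$ with $C=C(w,\Delta)$.*

This follows from the theory in [8]; see the Appendix. Since $a$ and $b$ are locally bounded, for almost every $r$ the function $p(\cdot,r)$ is locally absolutely continuous and solves (3) as a scalar equation. Pointwise and differential inequalities below hold almost everywhere.

## III. Maximum Entropy Principle for an Unbounded Energy

Let $m(s)=\operatorname{mes}\{w>s\}$. We use two conditions, each with some $A>0$ and $\gamma>2$:

- **(U)** $m(s)\le As^{-\gamma}$ for all $s>0$.
- **(P)** $m(s)\sim As^{-\gamma}$ as $s\to\infty$.

Condition (U) holds for some $\gamma>2$ exactly when $h\in L_q$ for some $q>2$. It gives $\int_{w>W}w^2\le C\min(1,W^{2-\gamma})$.

Condition (P) implies (U) with another constant. Put $B=A\gamma/((\gamma-1)(\gamma-2))$. Under (P), integration of the tail gives, as $W\to\infty$,
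$$\begin{aligned}
&\int(w-W)_+\sim\frac{A}{\gamma-1}W^{1-\gamma},&&\int_{w>W}w\sim(\gamma-2)BW^{1-\gamma},\\
&\int w(w-W)_+\sim BW^{2-\gamma},&&\int_{w>W}w^2\asymp\int(w-W)_+^2\asymp W^{2-\gamma}.
\end{aligned}\tag{5}$$

If $\Delta=0$, the MaxEnt pdf is $p^*=1$ and $G=S_{\max}-S$. Under (P), a Gibbs pdf $Ce^{\beta w}$ exists only for $\beta\le0$, and it then has $\Delta\le0$. For this reason we call $\Delta=0$ the *critical energy* and $\Delta>0$ an *excess energy*.

## IV. Relaxation of Entropy under the Energy Constraint

### A. System with the critical energy

In this subsection $\Delta=0$ and $p_0$ is regular, with $\|\log p_0\|_\infty\le\Lambda$. Up to and including Lemma 3, constants depend only on $w$, $\Lambda$ and the parameters in (U).

Put $u=p-1$, $y=\|u\|^2$ and $\psi(x)=x-1-\log x\ge0$. Since $\int u=\int wu=0$ and $u\ell=\phi(p)+\psi(p)$,
$$a=-\int\psi(p),\qquad b=-\int w\psi(p)\le M|a|,\qquad \dot y=-2\int u\ell=-2(G+|a|). \tag{6}$$
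Also $G\le y$. By Lemma 1, $a$ and $b$ are bounded on $[0,\infty)$.

For $s<t$ we have
$$\tfrac12(t-s)^2\nu(t)^2\le\int_s^t(\tau-s)\nu^2\,d\tau\le\int_s^tG\,d\tau\le\tfrac12y(s).$$
Together with $|a|\le-\langle u,\dot p\rangle\le\nu\sqrt y$, this gives
$$\nu(t)\le\frac{\sqrt{y(s)}}{t-s},\qquad |a(t)|\le\frac{y(s)}{t-s}. \tag{7}$$

#### 1) Universal rate of convergence

Define
$$\kappa(t)=\max_{0\le s\le t}\int_s^tb\,d\tau,\qquad k=\kappa+\frac M2y .$$
The function $\kappa$ is Lipschitz. It satisfies $\dot\kappa=b$ on $\{\kappa>0\}$ and $\dot\kappa=0$ on $\{\kappa=0\}$.

Fix a constant $K=K(w,\Lambda)$ with $K/2\ge\max\{e^2,e^\Lambda,e^{M\sup|b|},k(0)\}$. Define the *core* and two of its integrals:
$$\mathcal C(t)=\{p(t)>K\},\qquad R=\int_{\mathcal C}w\psi(p),\qquad \eta=\int_{\mathcal C}w^2 .$$

**Lemma 2.** *We have $\dot k\le-R\le0$ and*
$$p\le K/2+\kappa w_+ . \tag{8}$$
*On the core, $w\ge1$, $p\le2\kappa w$ and $p/2\le\psi(p)\le p$. Wherever $w>0$,*
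$$p(t)\ge\kappa(t)w-\frac{y(0)}2-\int_0^t\log\big(K+\kappa(\tau)w\big)\,d\tau. \tag{9}$$
*If $r\in\mathcal C(t)$ and $M|a(\tau)|w(r)\le1$ for $\tau\in[s,t]$, then*
$$p(t,r)\le\frac K2+\kappa(t)w(r)-\int_0^{t-s}\log(K+\tau)\,d\tau. \tag{10}$$

**Proof.** If $w\le0$, then $\dot p\le-\ell+M|b|\le0$ whenever $p\ge K/2$. If $w>0$, integrate $\dot p\le bw$ from the last time at which $p\le K/2$. This proves (8). In particular $w>0$ on the core, and the core is empty when $\kappa=0$.

Where $\kappa>0$, (6) gives
$$\dot k\le b+Ma=-\int(w+M)\psi(p)\le-R.$$
Where $\kappa=0$, we have $\dot k\le0=-R$. Thus $\kappa\le k(0)\le K/2$. The assertions about the core now follow from (8) and $K\ge2e^2$.

For (9), integrate (3) from a time $s$ that attains the maximum in $\kappa(t)$. Then use (8) and $\int_0^\infty|a|\,dt\le y(0)/2$.

For (10), the hypothesis and (6) give $\dot p\le1-\ell$ on $[s,t]$. Hence $\dot p\le-1$ whenever $p\ge K$. Going backwards from $p(t)>K$, we get $p(\tau)\ge K+t-\tau$ on $[s,t]$. Now integrate (3) over $[s,t]$, using $a\le0$, (8) at time $s$, and $\kappa(s)+\int_s^tb\,d\tau\le\kappa(t)$. $\Box$

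**Theorem 1.** *Assume (2) and $\Delta=0$. For every regular initial pdf,*
$$\int_0^\infty t\,G(t)\,dt<\infty,\qquad\text{and hence}\qquad G(t)=o(t^{-2}).$$

**Proof.** Outside the core $u\ell\ge u^2/K$, so
$$\dot y\le-\frac2K\Big(y-\int_{\mathcal C}p^2\Big). \tag{11}$$
By Lemma 2, $\int_{\mathcal C}p^2\le4\kappa R\le-4k\dot k$. Therefore $\int_0^\infty y\,dt\le Ky(0)/2+2k(0)^2$.

By (6), $y(t)\ge2\int_t^\infty G\,d\tau$. Integration in $t$ gives the first claim. The second follows because $G$ is nonincreasing. $\Box$

#### 2) Behavior near the equilibrium

Put $z=y+G$. This function is nonincreasing, and $y\le z\le2y$. Call a solution *trapped* if $\kappa^2>z$ for all large $t$. By (11) and Lemma 2,
$$\dot z\le-z/K-\nu^2+C\kappa^2\eta,\qquad R\le2\kappa\eta. \tag{12}$$

**Lemma 3.** *Assume* (U).

(i) *For $0\le s<t$,*
$$\eta(t)\le C\min\Big\{1,\ \kappa(t),\ \frac{k(s)}{t-s}\Big\}^{\gamma-2}. \tag{13}$$
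*Also $\eta+y\le Ct^{2-\gamma}$, and $\mathcal C(t)\subset\{w\ge ct\log t\}$ for large $t$.*

(ii) *There are $\theta\in(0,1/2)$ and $\delta>0$ such that, whenever $z\le\delta$,*
$$\|\ell\|\le C(R+\nu),\qquad |b+R|\le Cy^\theta(R+\nu),\qquad |a|\le R+Cy^\theta(R+\nu). \tag{14}$$

(iii) *The number $\delta$ can be chosen so that a solution is trapped if $z\le\delta$ and $\kappa^2>z$ at a single time. If a solution is not trapped, $z$ decays exponentially.*

**Proof.** (i) The first two bounds in (13) follow from $\mathcal C\subset\{\kappa w>K/2\}$.

Suppose that a point of $\mathcal C(t)$ has $k(s)w\le(t-s)/4$. By (7), on $[(s+t)/2,t]$ we have $M|a|w\le2My(s)w/(t-s)\le1$. Then (10) gives $\kappa(t)w\ge t-s$, which contradicts $\kappa(t)\le k(s)$. Thus $k(s)w>(t-s)/4$ on the core, and (13) follows.

Taking $s=0$ gives $\eta\le Ct^{2-\gamma}$, and (11) then gives $y\le Ct^{2-\gamma}$. By (7), $|a|\le Ct^{1-\gamma}$ on $[t/2,t]$. So for large $t$, (10) applies with $s=t/2$ at every core point with $w\le t\log t$. It gives $\kappa w\ge ct\log t$, and $\kappa$ is bounded.

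(ii) Fix $\gamma'\in(2,\gamma)$ and put $\theta=1/2-1/\gamma'$. We have $\psi(p)\le u\ell$, and $|u|\le K$ outside the core. Hölder's inequality gives
$$\int_{\Omega\setminus\mathcal C}(1+|w|)\psi(p)\le Cy^\theta\|\ell\|.$$
Hence
$$\|\ell\|\le|a|+|b|+\nu\le2R+\nu+Cy^\theta\|\ell\|.$$
For small $\delta$ the last term is absorbed, and (14) follows from (6).

(iii) Suppose that $z\le\delta$ and $\kappa^2\le2\delta$. By (12) and (14),
$$\frac d{dt}\kappa^2\ge-2\kappa|b|\ge-C\kappa^2(\eta+y^{2\theta})-\nu^2 .$$
By (13), $\eta+y^{2\theta}$ is small when $\delta$ is small. After decreasing $\delta$, (12) gives
$$\frac d{dt}(\kappa^2-z)\ge-\frac{\kappa^2-z}K,\qquad \dot z\le-\frac zK+\frac{\kappa^2}{2K}.$$

Once $z\le\delta$, the first inequality holds near every zero of $\kappa^2-z$. So this difference cannot reach zero from above. If the solution is not trapped, then $\kappa^2\le z\le\delta$ for all large $t$, and the second inequality gives $\dot z\le-z/(2K)$. $\Box$

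**Theorem 2.** *Assume* (U). *Let $v\in L_\infty$ satisfy $\int v=\int wv=0$, and put $\chi=\int wv^2$. For all sufficiently small $\varepsilon>0$, the solution with $p_0=1+\varepsilon v$ behaves as follows.*

(a) *If $\chi<0$, it is trapped. If in addition $w$ is unbounded, then $p(t)\notin L_\infty$ for all large $t$.*

(b) *If $\chi>0$, then $G(t)\le C\varepsilon^2e^{-t}$.*

Both signs occur. It suffices to take a nonzero $v$ that satisfies the two constraints and is supported in $\{w<0\}$ or in $\{w>0\}$.

**Proof.** Take $\Lambda=1$. Constants are independent of $\varepsilon$, and $o(\cdot)$ refers to $\varepsilon\to0$. At all times,
$$z\le C\varepsilon^2,\qquad \nu\le C\varepsilon,\qquad \kappa\le k(0)\le C\varepsilon^2,\qquad R\le C\varepsilon^{2\gamma-2}.$$

(a) Put $T=3K\log(1/\varepsilon)$. By (12) and (13),
$$z(T)\le C\varepsilon^5+C\varepsilon^{2\gamma}=o(\varepsilon^4).$$
By Lemma 3(iii), it suffices to prove that $\kappa(T)\ge c\varepsilon^2$.

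Let $N=\int_0^T(|a|+|b|)\,dt$. By (14), $N\le C\varepsilon T\to0$. Let $p^\circ$ solve $\dot p^\circ=-\log p^\circ$ with $p^\circ(0)=p_0$. Then $|p^\circ-1|\le C\varepsilon e^{-t/2}$ and, uniformly on $\Omega$,
$$\int_0^T\psi(p^\circ)\,dt=\int_{p^\circ(T)}^{p_0}\frac{\psi(x)}{\log x}\,dx=\frac{\varepsilon^2v^2}4+o(\varepsilon^2).$$

We have
$$\frac d{dt}|p-p^\circ|\le-|\ell-\log p^\circ|+|a+bw|.$$
So both $\sup_{[0,T]}|p-p^\circ|$ and $\int_0^T|\ell-\log p^\circ|\,dt$ are at most $N(1+|w|)$.

The derivative of $\psi(e^\ell)$ with respect to $\ell$ is $e^\ell-1$. Hence, outside the core,
$$|\psi(p)-\psi(p^\circ)|\le|\ell-\log p^\circ|\,\min\{K,\ C\varepsilon+N(1+|w|)\}.$$
On the core the left side is at most $\psi(p)$. Therefore
$$\int_0^T\!\!\int(1+|w|)\,|\psi(p)-\psi(p^\circ)|\,dt\le N\int(1+|w|)^2\min\{K,C\varepsilon+N(1+|w|)\}+2\int_0^TR\,dt .$$
The first term on the right is $o(N)$ by dominated convergence. The second is $o(\varepsilon^2)$.

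By (6), we first obtain $N\le C\varepsilon^2+o(N)$, so that $N=O(\varepsilon^2)$. We then obtain
$$\kappa(T)\ge\int_0^Tb\,dt=-\frac{\chi\varepsilon^2}4+o(\varepsilon^2).$$
Thus the solution is trapped. If $w$ is unbounded, (9) shows that $p(t)$ is unbounded whenever $\kappa(t)>0$.

(b) Choose $W_0>0$ so that $D=\{w\le W_0\}$ satisfies $\int_Dwv^2>0$. Put $j(t)=\int_Dw\psi(p)$. Then $b\le-j$ and $j(0)>0$. The function $j$ is continuous, because $a+bw$, and hence $\ell$, is bounded on $D$. Suppose that $j$ has a first zero $T$.

On $[0,T]$ we have $b\le0$, so $\kappa=R=0$. By (14), $a+bw\le M|b|\le C\varepsilon$. Hence $p\le1+C\varepsilon=:1/\lambda$, and $u\ell\ge\lambda u^2$.

Write $x(t)=\varepsilon e^{-\lambda t}$. Relations (6), (7) and (14) give, in turn,
$$y\le Cx^2,\qquad \nu\le Cx,\qquad |a|+|b|\le Cx^{1+2\theta}.$$
On $D$, (3) gives $\frac d{dt}|u|\le-\lambda|u|+Cx^{1+2\theta}$. So $|u|\le Cx$, and then $\dot u=-u+O(x^{1+2\theta})$.

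For small $\varepsilon$ we have $\lambda(1+2\theta)\ge1+\theta$. Thus $u=\varepsilon e^{-t}(v+O(\varepsilon^{2\theta}))$ on $D$, uniformly in $T$. It follows that
$$j(T)=\tfrac12\varepsilon^2e^{-2T}\Big(\int_Dwv^2+o(1)\Big)>0,$$
a contradiction. So $j$ never vanishes, and $G\le y\le Cx^2$ for all $t$. $\Box$

#### 3) Lower bounds

From now on, constants may depend on the solution. Put
$$L=t\log t,\qquad \rho=\frac{(3-\gamma)_+}{\gamma-2}.$$
For $\gamma\le3$ we have $(1+\rho)(\gamma-2)=1$.

**Lemma 4.** *Assume* (U). *A trapped solution has the following properties as $t\to\infty$.*

(i) *$z\le C\kappa^2t^{2-\gamma}$, and hence $k\sim\kappa$.*

(ii) *If $\int_{w>2}w^3/\log w<\infty$, in particular if $\gamma>3$, then $\kappa\to\kappa_\infty>0$.*

(iii) *$\kappa\ge t^{-\rho-o(1)}$.*

(iv) *There is $C_1$ such that $p\ge\kappa w/2$ on $\{w>C_1L/\kappa\}$.*

**Proof.** (i) For large $t$, the ratio $\zeta=z/\kappa^2$ is below $1$. By (12) and (14),
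$$\dot\zeta\le-\frac\zeta K-\frac{\nu^2}{\kappa^2}+C\eta+C\zeta y^\theta\frac\nu\kappa\le-\frac\zeta{2K}+Ct^{2-\gamma}.$$
Hence $\zeta\le Ct^{2-\gamma}$.

(ii) We have $\int_t^{t+1}\nu\,d\tau\le\sqrt{G(t)}$. By (7), $\int_{t+1}^{2t}\nu\,d\tau\le\sqrt{y(t)}\log t$. For $\tau\ge t$, (12) and (14) give $|\dot\kappa(\tau)|\le C(k(t)\eta(\tau)+\nu(\tau))$. Using (i), we obtain
$$\kappa(2t)\ge\kappa(t)\Big(1-Ct^{1-\gamma/2}\log t-C\int_t^{2t}\eta\,d\tau\Big). \tag{15}$$

The core lies in $\{w\ge cL\}$. By Fubini's theorem, the hypothesis of (ii) therefore makes $\eta$ integrable in time. So the product of the factors in (15) over $t=2^nT$ is positive for large $T$. Since $k$ is monotone and $k\sim\kappa$, (ii) follows.

(iii) By (ii) we may assume $\gamma\le3$. Fix $\rho'>\rho$, and choose $\beta$ with $1/(1+\rho')<\beta<\gamma-2$. Put $f(t)=t^{\rho'}k(t)$. If $f(t)\le1$, then (13) gives
$$\int_t^{2t}\eta\,d\tau\le Ck(t)^\beta t^{1-\beta}\le Ct^{1-\beta(1+\rho')}=o(1).$$
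By (15), there is $T$ such that $t\ge T$ and $f(t)\le1$ imply $f(2t)\ge f(t)$.

Let $c_0=\min(1,f(T))$, and suppose that $f(t_1)<c_0$ for some $t_1>T$. Let $t<t_1$ be the last time at which $f(t)=c_0$. Then $f(2t)\ge c_0$, which forces $2t>t_1$. Hence
$$k(t_1)\ge k(2t)\ge c_0(2t_1)^{-\rho'}.$$
So $f$ is bounded below by a positive constant, and (iii) follows.

(iv) By (9),
$$p-\kappa w/2\ge\kappa w/2-C-t\log(K+Kw).$$
The right side increases in $w$ for $w\ge2t/\kappa$. By (iii), it is positive at $w=2(\rho+3)L/\kappa$ for large $t$. $\Box$

**Theorem 3.** *Let $\Delta=0$.*

(a) *For every function $\omega(t)\to\infty$, there are a nonnegative $h$ satisfying* (U) *and regular initial pdfs, arbitrarily close to $1$ in $L_\infty$, for which*
$$\limsup_{t\to\infty}\omega(t)\,t^2G(t)=\infty .$$

(b) *Assume* (U). *The deficit $G$ decays exponentially for every regular initial pdf if and only if, for some $C,c>0$,*
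$$m(s)\le Ce^{-cs/\log s},\qquad s\ge2. \tag{16}$$

**Proof.** (a) Choose $W_n\ge2$, increasing to infinity, so that $\omega(t)\ge4^n$ for $t\ge\sqrt{W_n}$. Take disjoint sets $\Omega_n$ of measure $2^{-n}W_n^{-3}\log W_n$. Let $h=W_n$ on $\Omega_n$ and $h=0$ elsewhere.

Then (U) holds with $\gamma=5/2$, and so does the hypothesis of Lemma 4(ii). Take any trapped solution given by Theorem 2. By Lemma 4(ii) and (iv), for large $t$,
$$G(t)\ge c\int_{w>C_2t\log t}w\log w .$$
Let $t_n=c_1W_n/\log W_n$ with a small $c_1>0$. For large $n$, the domain of integration at time $t_n$ contains $\Omega_n$. So $t_n^2G(t_n)\ge c2^{-n}$, while $\omega(t_n)\ge4^n$.

(b) Assume (16). The core lies in $\{w\ge cL\}$, so $\eta$ decays exponentially. By (11), so does $y\ge G$.

Conversely, take a trapped solution given by Theorem 2, and suppose that $G\le Ce^{-ct}$. Lemma 4(iv) gives, for large $t$,
$$m(C_1L/\kappa)\le G(t)\le Ce^{-ct}.$$
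By Lemma 4(iii), $L/\kappa$ grows at most polynomially. Hence $w$ has moments of all orders, and Lemma 4(ii) gives $\kappa_\infty>0$. The same inequality now gives $m(C_2t\log t)\le Ce^{-ct}$, which is (16). $\Box$

#### 4) Exact asymptotics of the differential entropy

**Theorem 4.** *Assume* (P) *and $\Delta=0$, and let $p_0$ be regular. Either $G$ decays exponentially, or the solution is trapped and*
$$G(t)\sim\begin{cases}
\Big(\dfrac{3-\gamma}\gamma+\dfrac{\rho^2}2\Big)\Big(\dfrac{\rho}{Bt}\Big)^{2/(\gamma-2)}\log^2t,&2<\gamma<3,\\[3mm]
\dfrac4{27A^2}\,\dfrac1{t^2\log t\,(\log\log t)^3},&\gamma=3,\\[3mm]
\dfrac{A\kappa_\infty^\gamma}{\gamma-1}\,\dfrac1{t^{\gamma-1}(\log t)^{\gamma-2}},&\gamma>3.
\end{cases}$$
*Here $\kappa_\infty>0$ depends on $p_0$. Both alternatives occur in every $L_\infty$ neighborhood of $p^*=1$.*

**Proof.** By Lemma 3(iii) and Theorem 2, it suffices to establish the formula for trapped solutions.

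*Step 1: the order of $\kappa$.* We claim that
$$\kappa=t^{-\rho+o(1)},\qquad \nu\le t^{-\rho-\gamma/2+o(1)},\qquad |a|\le t^{1-\gamma-2\rho+o(1)}. \tag{17}$$
The lower bound on $\kappa$ is Lemma 4(iii). For $\gamma\ge3$, the upper bound holds because $\kappa$ is bounded. For $\gamma<3$, Lemma 4(iv) and (5) give
$$\dot k\le-R\le-ck^{\gamma-1}L^{2-\gamma}.$$
Integration over $[t/2,t]$ yields $k\le Ct^{-\rho}\log t$. The other two bounds in (17) follow from Lemma 4(i) and (7) with $s=t/2$.

*Step 2: the profile of the core.* Put $W=L/\kappa=t^{1+\rho+o(1)}$. Fix $\varepsilon\in(0,1/4)$, and consider points with $0<w\le W/\varepsilon$.

On $[\varepsilon t,t]$, (17) gives $|a|w\le t^{2-\gamma-\rho+o(1)}\to0$. Hence (10) gives, for large $t$,
$$p(t)\le\kappa w-(1-2\varepsilon)L\quad\text{on the core}.$$

In the integral in (9), the times $\tau\le t/\log t$ contribute $O(t)$. At the remaining times, $\kappa(\tau)w\le t^{1+o(1)}$. So for large $t$,
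$$p(t)\ge\kappa w-(1+\varepsilon)L .$$

It follows that $\mathcal C\subset\{w>W/2\}$. It also follows that $p\mathbf 1_{\mathcal C}$ and $(\kappa w-L)_+$ differ by at most $2\varepsilon L$ on $\{w\le W/\varepsilon\}$. On $\{w>W/\varepsilon\}$ both are at most $2\kappa w$, and
$$\kappa^2\int_{w>W/\varepsilon}w^2\le C\varepsilon^{\gamma-2}L^2W^{-\gamma}.$$
Since $\varepsilon$ is arbitrary,
$$\|p\mathbf 1_{\mathcal C}-(\kappa w-L)_+\|^2=o(L^2W^{-\gamma}).$$

The Cauchy–Schwarz inequality on $\{w>W/2\}$ and (5) now give
$$\int_{\mathcal C}p\sim\frac A{\gamma-1}LW^{-\gamma},\qquad \int_{\mathcal C}wp\sim BLW^{1-\gamma},\qquad \int_{\mathcal C}p^2=O(L^2W^{-\gamma}).$$
On the core, $0\le p-\psi(p)\le\log L+p/L$. Also, uniformly in $x\ge0$ and $L\ge1$,
$$\phi(x)=x\log L+O(L+x^2/L). \tag{18}$$
Therefore
$$R\sim BLW^{1-\gamma}=B\kappa^{\gamma-1}L^{2-\gamma},\qquad \int_{\mathcal C}\phi(p)\sim\frac A{\gamma-1}LW^{-\gamma}\log t. \tag{19}$$

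*Step 3: the case $\gamma>3$.* Outside the core, $\phi(p)\le K\ell^2/2$. By (14), (17) and (19), this region contributes to $G$ at most
$$C(R^2+\nu^2)\le t^{4-2\gamma+o(1)}+t^{-\gamma+o(1)}.$$
The core contributes $t^{1-\gamma+o(1)}$, which dominates. Substituting $W\sim L/\kappa_\infty$ in (19) gives the result.

*Step 4: the case $\gamma\le3$.* Here $R=t^{-1-\rho+o(1)}$. By (17), $\nu+|a|=o(R)$, and then (14) gives $b\sim-R$. By (3), $\ell/b\to w$ in $L_2$.

The function $\mathbf 1_{\Omega\setminus\mathcal C}\,\phi(p)/\ell^2$, taken to be $1/2$ where $\ell=0$, is bounded and tends to $1/2$ in measure. Hence
$$G\sim\frac A{\gamma-1}LW^{-\gamma}\log t+\frac{R^2}2. \tag{20}$$
Moreover, $\dot\kappa=b\sim-R$, so (19) gives
$$\frac d{dt}\kappa^{2-\gamma}\sim(\gamma-2)BL^{2-\gamma}.$$

For $\gamma=3$ we have $B=3A/2$, and integration gives $1/\kappa\sim B\log\log t$. The first term in (20) is $\frac A2\kappa^3L^{-2}\log t$. The second is $O(\kappa^4L^{-2})$ and is negligible. This gives the stated law.

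For $\gamma<3$, integration gives $W^{\gamma-2}\sim Bt/\rho$. Then $R\sim\rho W^{-1}\log t$, and the first term in (20) is asymptotic to $\frac{3-\gamma}\gamma W^{-2}\log^2t$. Adding the two terms completes the proof. $\Box$

### B. System with excess energy

**Theorem 5.** *Assume* (P) *and $\Delta>0$. There is a function $W(t)\sim(Bt\log t/\Delta)^{1/(\gamma-1)}$ such that, for every admissible initial pdf with this energy,*
$$G(t)\sim\frac{\gamma-2}\gamma\,\frac{\Delta\log t}{W(t)},\qquad \Big\|p(t)-t\log t\,\Big(\frac w{W(t)}-1\Big)_+\Big\|=o(\|p(t)\|).$$
*In particular, $p(t)$ converges in $L_1$ to the uniform pdf, which violates the energy constraint.*

**Proof.** *Step 1: a comparison pdf.* Let $J(W)=\int w(w-W)_+$. For large $t$, define $W(t)$ by $\Delta W/J(W)=L$, and put $\alpha=L/W$. The map $W\mapsto W/J(W)$ is increasing and locally bi-Lipschitz. By (5), $W(t)$ has the stated asymptotics.

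Since $J'(W)=-\int_{w>W}w$, (5) also gives $-WJ'/J\to\gamma-2$. Hence $\dot W/W\sim1/((\gamma-1)t)$ and
$$\dot\alpha W\sim\lambda\log t,\qquad \lambda=\frac{\gamma-2}{\gamma-1}<1 .$$

Put
$$\mu=\int(\alpha w-L)_+,\qquad q=1-\mu+(\alpha w-L)_+,\qquad g=\mu\log t .$$
By (5),
$$\mu\sim\frac A{\gamma-1}LW^{-\gamma}\sim\frac{\gamma-2}\gamma\,\frac\Delta W.$$
For large $t$, $q$ is a pdf with $\int wq=\Delta$. Applying (18) on $\{w>W\}$ gives $F(q)=\mu\log L+O(\mu)\sim g$.

*Step 2: the duality gap.* Let $\xi=\dot\alpha w$ on $\{w\le W\}$, and $\xi=\dot L=1+\log t$ on $\{w>W\}$. Then $\dot q+\xi=\dot\alpha w-\dot\mu$, which is orthogonal to $p-q$.

Young's inequality $p\xi\le\phi(p)+e^\xi-1$ gives
$$\langle p-q,\xi\rangle\le G-F(q)+\mathcal E, \tag{21}$$
where
$$\mathcal E=F(q)+\int(e^\xi-1)-\langle q,\xi\rangle=\big(F(q)-\mu\dot L\big)+\mu\int\xi+\int(e^\xi-1-\xi).$$

The first two terms of the last expression are $o(g)$. We split the remaining integral into three regions.

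- On $\{w\le1/\dot\alpha\}$ it is at most $\dot\alpha^2=O(W^{-2}\log^2t)$.
- On $\{1/\dot\alpha<w\le W\}$ it is at most $e^{\dot\alpha W}m(1/\dot\alpha)=t^{\lambda+o(1)}W^{-\gamma}$.
- On $\{w>W\}$ it is at most $e\,t\,m(W)$.

Each of these is $o(\mu)$. Thus $\mathcal E=o(g)$.

*Step 3: the profile.* By convexity, $\langle q-p,\ell\rangle\le F(q)-G$. Adding this to (21) gives
$$\frac12\frac d{dt}\|p-q\|^2=\langle p-q,\xi-\ell\rangle\le\mathcal E .$$
The function $g$ is regularly varying with index $-1/(\gamma-1)>-1$. Hence $\|p-q\|^2=o(tg)$. On the other hand,
$$\|(\alpha w-L)_+\|^2\asymp L^2W^{-\gamma}\asymp tg\to\infty.$$
This proves the assertion about the profile.

*Step 4: the entropy.* We have $\|\xi-\dot\alpha w\|^2\le CW^{-\gamma}\log^2t\le Cg/t$. Since $p-q$ is orthogonal to $w$, it follows that $\langle p-q,\xi\rangle=o(g)$. So (21) gives $G\ge(1-o(1))g$.

For the upper bound, apply (4) with $s=t/(1+\varepsilon)$ and the pdf $q(s)$. This gives
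$$\limsup_{t\to\infty}G/g\le(1+\varepsilon)^{1/(\gamma-1)}$$
for every $\varepsilon>0$. Thus $G\sim g$.

Finally, Pinsker's inequality gives $\|p-1\|_{L_1}^2\le2G\to0$. $\Box$

### C. Coulomb potential

Let $\Omega$ be the unit ball of $\mathbb R^3$, and let $h=-1/|r|$. Then $\bar h=-3/2$, $\sigma^2=3/4$ and $w=(1/|r|-3/2)/\sigma$. Condition (P) holds with $\gamma=3$ and $A=\sigma^{-3}$, so $A^2=64/27$.

The first coordinate $v=r_1$ is orthogonal to $1$ and $w$ by symmetry, and
$$\int wv^2=\frac1{3\sigma}\Big(\frac34-\frac9{10}\Big)<0 .$$
Theorems 2, 4 and 5 therefore give the following, in the normalization of Section II.

**Corollary.** *For $p_0=1+\varepsilon r_1$ and every sufficiently small $\varepsilon>0$,*
$$S_{\max}-S(t)\sim\frac1{16\,t^2\log t\,(\log\log t)^3}.$$
*For every admissible $p_0$ with energy $E<-3/2$,*
$$G(t)\sim\Big(\frac{2\,|E+3/2|^3\log t}{27\,t}\Big)^{1/2}.$$

The first law does not depend on $\varepsilon$. It is close to the limit set by Theorem 1: multiplying it by $(\log\log t)^2$ would make $\int^\infty tG\,dt$ diverge.

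## V. Conclusion

The SG equation chooses the direction of fastest entropy growth at each instant. With an unbounded energy density, this choice can move mass into a singular core, where the density falls only at a logarithmic speed. A smooth pdf close to a constant equilibrium may therefore become unbounded and relax algebraically.

At the critical energy, for semibounded $h\in L_2$ and regular data, the entropy convergence stated in [1] can be improved to $o(t^{-2})$ and no further. Under (U), it can be improved to an exponential rate exactly when (16) holds. For power tails with excess energy, the limit pdf does not satisfy the energy constraint.

Energies with $\Delta<0$, and energy densities unbounded on both sides, are not treated here.

## Appendix

**Gradient flows of convex functionals.** We use the following result [8, Theorems 3.1 and 3.2]. Let $\Phi$ be a proper, convex, lower semicontinuous functional on a Hilbert space, and suppose that $\partial\Phi(p_0)\neq\emptyset$. Then $-\dot p\in\partial\Phi(p)$ has a unique Lipschitz solution on $[0,\infty)$ starting at $p_0$. At every $t$, its right derivative is minus the element of least norm in $\partial\Phi(p(t))$. This norm is nonincreasing, and $\frac d{dt}\Phi(p)=-\|\dot p\|^2$.

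**Proof of Lemma 1.** Let $\Phi=F$ on the pdfs $q\in L_2$ with $\int wq=\Delta$, and $\Phi=+\infty$ elsewhere. This functional is convex, and it is lower semicontinuous by Fatou's lemma. Let $V=\operatorname{span}\{1,w\}$. For $p$ in the domain of $\Phi$, we claim that $\partial\Phi(p)=\log p+V$ if $\log p\in L_2$, and that $\partial\Phi(p)$ is empty otherwise.

If $\log p\in L_2$, convexity of $\phi$ gives $\log p+V\subset\partial\Phi(p)$. Conversely, let $\xi\in\partial\Phi(p)$, and consider the convex function
$$H(x_1,x_2)=\inf\Big\{F(q)-\langle\xi,q\rangle:\ 0\le q\in L_2,\ \int q=x_1,\ \int wq=x_2\Big\}.$$
It is finite at $(1,\Delta)$, where $p$ attains the infimum. It is less than $+\infty$ near that point. Indeed, the moments of $p_0(1+f)$ with $\|f\|_\infty<1$ cover a neighborhood of $(1,\Delta)$, because $p_0>0$ and $w$ is nonconstant.

So $H$ has a subgradient at $(1,\Delta)$. Hence, for some $\xi_1\in\xi+V$, the pdf $p$ minimizes $\int(\phi(q)-\xi_1q)$ over all nonnegative $q\in L_2$. Compare $p$ with the function equal to $e^{\xi_1}$ on $\{\xi_1\le n\}$ and to $p$ elsewhere. Letting $n\to\infty$ gives $p=e^{\xi_1}$, which proves the claim.

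The element of least norm in $\log p+V$ is $(I-\Psi)\log p$. The quoted result now gives existence, uniqueness and the assertions about $\nu$ and $\dot G$. Integrating
$$\frac12\frac d{dt}\|p-q\|^2\le F(q)-G$$
and using the monotonicity of $G$ gives (4).

Finally, pairing (3) with $p$ gives $a+b\Delta=G+\langle p,\dot p\rangle$. Since $\ell\le p$,
$$b(w-\Delta)\le|\dot p|+p+|a+b\Delta| .$$
The function $w-\Delta$ takes both signs on sets of positive measure, because $\int p_0(w-\Delta)=0$. Taking the $L_2$ norm of the positive part bounds $|b|$, and then $|a|$, as stated. $\Box$

## References

[1] A. L. Fradkov, D. S. Shalymov, "Information entropy dynamics and maximum entropy production principle," arXiv:1401.2921, 2014.

[2] E. T. Jaynes, "Information theory and statistical mechanics," Phys. Rev., vol. 106, pp. 620–630, 1957.

[3] L. M. Martyushev, V. D. Seleznev, "Maximum entropy production principle in physics, chemistry and biology," Phys. Rep., vol. 426, pp. 1–45, 2006.

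[4] A. L. Fradkov, "Speed-gradient entropy principle for nonstationary processes," Entropy, vol. 10, pp. 757–764, 2008.

[5] A. L. Fradkov, D. S. Shalymov, "Dynamics of non-stationary nonlinear processes that follow the maximum of differential entropy principle," Commun. Nonlinear Sci. Numer. Simul., vol. 29, pp. 488–498, 2015.

[6] A. L. Fradkov, D. S. Shalymov, "Speed gradient and MaxEnt principles for Shannon and Tsallis entropies," Entropy, vol. 17, pp. 1090–1102, 2015.

[7] D. S. Shalymov, A. L. Fradkov, "Dynamics of non-stationary processes that follow the maximum of the Rényi entropy principle," Proc. R. Soc. A, vol. 472, 20150324, 2016.

[8] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[9] J. W. Siegel, S. Wojtowytsch, "A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces," arXiv:2310.17610, 2023.

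[10] D. Hilhorst, H. Matano, T. N. Nguyen, H. Weber, "On the large time behavior of the solutions of a nonlocal ordinary differential equation with mass conservation," arXiv:1501.05103, 2015.

[11] S. Park, R. L. Pego, "Convergence and non-convergence in a nonlocal gradient flow," arXiv:2308.04281, 2023.

[12] S. Eberle, B. Niethammer, A. Schlichting, "Gradient flow formulation and longtime behaviour of a constrained Fokker–Planck equation," arXiv:1612.01427, 2016.

[13] M. Ghisi, M. Gobbino, A. Haraux, "A description of all possible decay rates for solutions of some semilinear parabolic equations," arXiv:1402.5355, 2014.

[14] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," Ann. Probab., vol. 12, pp. 768–793, 1984.

[15] J. M. Ball, J. Carr, O. Penrose, "The Becker–Döring cluster equations: basic properties and asymptotic behaviour of solutions," Commun. Math. Phys., vol. 104, pp. 657–692, 1986.

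[16] F. Merle, H. Zaag, "Optimal estimates for blowup rate and behavior for nonlinear heat equations," Commun. Pure Appl. Math., vol. 51, pp. 139–196, 1998.

[17] H. Brezis, I. Ekeland, "Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps," C. R. Acad. Sci. Paris Sér. A, vol. 282, pp. 971–974, 1976.

[18] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," Theory Probab. Appl., vol. 6, pp. 264–274, 1961.
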